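# Thresholding rules calibrated on the largest wavelet coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rivoirard's procedure ParetoThresh sets its thresholds from the wavelet coefficients that exceed the universal threshold. We ask how well any rule tuned in this way can adapt to sparsity. The setting is Gaussian regression with known variance, quadratic loss, and the discrete weak Besov balls $\mathcal W^*(2,p)(C)$, $0<p<2$. Among such rules that attain the minimax rate up to a factor $n^{o(1)}$ on all these balls, we find the best asymptotic constant. One hard thresholding rule attains it for all $p$ and $C$. If only the positions of the exceedances are used, this constant is never the minimax one. If their values are used, it is the minimax one if and only if $p\le 16\pi^2/(\pi^2+2)^2=1.1208\ldots$ A cut proportional to the universal threshold suffices for every $p$ if and only if it is at most $\frac2\pi\sigma\sqrt{\log n}$.

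**Key Words:** adaptive estimation, censored data, exact constant, outer function, Pareto distribution, wavelet thresholding, weak Besov spaces.

**AMS subject classification:** 62G05, 62G08, 62C20, 62C12.

## 1 Introduction

### 1.1 Motivation

Consider the regression model
$$X_i=f(i/n)+\sigma\varepsilon_i,\qquad \varepsilon_i\overset{iid}{\sim}\mathcal N(0,1),\qquad i=1,\dots,n. \tag{1.1}$$
The universal threshold $\sigma\sqrt{2\log n}$ of Donoho and Johnstone (1994) removes the noise from the empirical wavelet coefficients, but it is higher than the minimax threshold. Rivoirard (2001) proposed to lower it as follows. Count at each resolution level the coefficients that exceed it, fit a Pareto prior to these counts, and use the thresholds suggested by the fitted prior. This procedure, ParetoThresh, infers the number of moderate coefficients from the large ones, and the Pareto assumption justifies the extrapolation.

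We ask what remains of this idea when the signal is only known to lie in a weak Besov ball. *Do the coefficients above the universal threshold contain enough information to choose the minimax threshold, and if not, how much is lost?* We have not found this question in the literature.

Adaptation from the full sample is well understood. Abramovich, Benjamini, Donoho and Johnstone (2006) proved that false discovery rate thresholding attains the minimax constant over weak $l_p$ balls. Wu and Zhou (2013) obtained sharp minimaxity for penalized rules, and empirical Bayes rules were studied by Johnstone and Silverman (2004) and Jiang and Zhang (2009). These rules are tuned on observations as small as the minimax threshold, or smaller. In the other direction, Cai (2008) showed that rate adaptation over Besov balls requires pooling information across coefficients, and bounded the number of coefficients to be pooled. We determine how large the pooled coefficients may be. It turns out that the minimax threshold can be found from observations that all lie well above it.

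The same difficulty arises when only significant results are reported, as in Park et al. (2010). Chen, Guan, van Zwet and Ignatiadis (2026) show that the law of the absolute effects is identified from truncated $z$-scores, and they give confidence intervals for its functionals. In our problem the answer is decided by the stability of this identification.

### 1.2 Outline

We allow the estimator of each coefficient to be an arbitrary function of its own observation and of all the observations above $\rho\sigma\sqrt{2\log n}$, where $0<\rho\le1$. We require the minimax rate, up to a factor $n^{o(1)}$, on all the balls $\mathcal W^*(2,p)(C)$ with $0<p<2$. Theorem 3.1 gives the best constant for quadratic loss. It equals the minimax constant exactly when
$$\rho\le\sqrt{1-p/2}+\frac{\sqrt p}{\pi}. \tag{1.2}$$
The first term is the minimax threshold, in units of the universal one. The second is the depth to which the data can be extrapolated below the cut (Theorem 3.3, for $\rho=1$). Theorem 3.2 treats the rules that use only the positions of the exceedances, as ParetoThresh does.

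Both the upper and the lower bounds come from one explicit outer function. Outer functions are the classical tool of linear prediction from a half-line (Wiener (1949), Dym and McKean (1970)). Horizons of extrapolation have been found in other problems by Orlitsky, Suresh and Wu (2016) and by Batenkov, Demanet and Mhaskar (2019). We obtain indistinguishable priors by duality, as do Lepski, Nemirovski and Spokoiny (1999), and as do Polyanskiy and Wu (2019), who also combine duality with complex analysis. These priors are perturbations of the truncated Pareto priors of Johnstone (1994) and Rivoirard (2001, 2006). The last step of the lower bound is a constrained risk argument in the spirit of Brown and Low (1996).

### 1.3 Contents

Section 2 defines the balls and the classes of rules. Section 3 states the results. Section 4 constructs the optimal thresholds, and section 5 contains the proofs.

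## 2 Estimation over weak Besov balls

### 2.1 Model and discrete weak Besov balls

Let $n$ be a power of 2 and let $\sigma$ be fixed and known. Apply an orthogonal discrete wavelet transform to (1.1), divide by $\sigma$, and label the coefficients with a single index. We obtain
$$y_i=\theta_i+z_i,\qquad z_i\overset{iid}{\sim}\mathcal N(0,1),\qquad i=1,\dots,n.$$
The mean-squared error of the reconstruction is $\sigma^2\|\hat\theta-\theta\|^2/n$. Throughout, $u=\sqrt{2\log n}$, $z$ is a standard normal variable, and $\phi$, $\Phi$ are its density and distribution function.

The ball $\mathcal W^*(r,p)(C)$ is defined by the inequalities
$$\lambda^p\sum_j2^{j(r/2-1)}\,\#\{k:|\beta_{jk}|>\lambda\}\le C^p,\qquad\lambda>0,$$
on the wavelet coefficients $\beta_{jk}$. We take $r=2$. This is the case that appears in the maxisets of thresholding for quadratic loss (Cohen, DeVore, Kerkyacharian and Picard (2001)). With the usual normalization $\beta=\sigma\theta/\sqrt n$, the discrete version of the ball is
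$$\Theta_n(p,C)=\{\theta\in\mathbb R^n:\ N_\theta(\lambda)\le M\lambda^{-p}\ \text{ for all }\lambda>0\},$$
where
$$N_\theta(\lambda)=\#\{i:|\theta_i|>\lambda\},\qquad M=(C\sqrt n/\sigma)^p.$$
We always assume $0<p<2$ and write $\gamma=p/2$, so that $M\asymp n^\gamma$.

### 2.2 Minimax risk and calibrated rules

A rule is a sequence of estimators indexed by $n$. Set
$$R_n(\hat\theta;p,C)=\sup_{\theta\in\Theta_n(p,C)}\mathbb E_\theta\|\hat\theta-\theta\|^2,\qquad \mathcal R_n=\frac2{2-p}\,M\,u^{2-p}.$$
The minimax risk is known (Johnstone (1994); Abramovich et al. (2006), section 3):
$$\inf_{\hat\theta}R_n(\hat\theta;p,C)\sim\Big(\sqrt{1-p/2}\Big)^{2-p}\,\mathcal R_n. \tag{2.1}$$
We express all constants in the form $a^{2-p}$. One may read $au$ as an effective threshold: $a=1$ corresponds to the universal threshold and $a=\sqrt{1-p/2}$ to the minimax one.

**Definition 2.1.** A rule is *calibrated at level* $\rho\in(0,1]$ if there are measurable functions $F_i$, which may depend on $n$, such that
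$$\hat\theta_i=F_i(y_i,Y),\qquad Y=\big(y_k\mathbf 1_{|y_k|>\rho u}\big)_{k\le n}.$$
It is *count-calibrated* if the same holds with $Y=(\mathbf 1_{|y_k|>u})_{k\le n}$. It is *near minimax* if $R_n(\hat\theta;p,1)\le n^{p/2+o(1)}$ for every $p\in(0,2)$.

Calibrated rules include hard and soft thresholding with level-dependent thresholds computed from $Y$. They also include the Bayes rules of any product prior fitted to $Y$, parametric or not. ParetoThresh is count-calibrated.

Universal thresholding is near minimax. Some requirement of this kind is needed, since a rule designed for one known $p$ needs no calibration.

## 3 The price of calibration on exceedances

### 3.1 The effective threshold

Define
$$K(s)=\frac{s+(1+s^2)\arctan s}{\pi},\qquad I(x)=\sup_{s\ge0}\{sx-K(s)\}.$$
Then
$$K'(s)=\frac2\pi(1+s\arctan s),\qquad K'''(s)=\frac4{\pi(1+s^2)^2},$$
and $K''$ increases from 0 to 1 on $[0,\infty)$. So $I$ is finite, convex and nondecreasing on $\mathbb R$, with
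$$I(x)=0\ \text{ for }x\le\tfrac2\pi,\qquad I(x)\ge\tfrac12\big(x-\tfrac2\pi\big)^2\ \text{ for }x\ge\tfrac2\pi. \tag{3.1}$$
For $\tau\ge0$ we have explicitly $I(K'(\tau))=\frac1\pi\big(\tau+(\tau^2-1)\arctan\tau\big)$.

For $0<g\le1$, set
$$\Gamma_\rho(g)=g\left[1+I\left(\frac{\rho-\sqrt{1-g}}{\sqrt{g/2}}\right)\right].$$
This function is continuous, satisfies $\Gamma_\rho(g)\ge g$, and equals $g$ near 0.

It is also strictly increasing. Indeed, with $\beta=\sqrt{g/2}$,
$$\Gamma_\rho(g)=\sup_{s\ge0}\big\{g+2s(\rho-\sqrt{1-g})-2\beta^2K(s/\beta)\big\}.$$
The derivative of $2\beta^2K(s/\beta)$ with respect to $g$ is $\frac1\pi\arctan(s/\beta)\le\frac12$. Hence $\Gamma_\rho(g)-g/2$ is nondecreasing.

There is therefore a unique $g_\rho(p)\in(0,p/2]$ such that $\Gamma_\rho(g_\rho(p))=p/2$. We define
$$a_\rho(p)=\sqrt{1-g_\rho(p)}.$$
By (3.1), $a_\rho(p)=\sqrt{1-p/2}$ when (1.2) holds, and $a_\rho(p)>\sqrt{1-p/2}$ otherwise.

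### 3.2 The main results

**Theorem 3.1.** *Let $0<\rho\le1$.*

*(i) Every near minimax rule calibrated at level $\rho$ satisfies, for all $p\in(0,2)$ and $C>0$,*
$$\liminf_{n\to\infty}R_n(\hat\theta;p,C)/\mathcal R_n\ge a_\rho(p)^{2-p}.$$

*(ii) There is a hard thresholding rule calibrated at level $\rho$, depending on neither $p$ nor $C$, such that for all $p\in(0,2)$ and $C>0$,*
$$\lim_{n\to\infty}R_n(\hat\theta;p,C)/\mathcal R_n=a_\rho(p)^{2-p}.$$

The right side of (1.2) is strictly concave in $p\in[0,2]$. It equals 1 at $p=0$ and at
$$p_*=\frac{16\pi^2}{(\pi^2+2)^2}=1.1208\ldots,$$
and it equals $\sqrt2/\pi$ at $p=2$. Comparison with (2.1) gives the following.

**Corollary 3.1.** *A near minimax rule calibrated at level 1 can be asymptotically minimax on $\Theta_n(p,C)$ if and only if $p\le p_*$. A rule calibrated at level $\rho$ can be asymptotically minimax for all $p\in(0,2)$ and $C>0$ if and only if $\rho\le\sqrt2/\pi$, that is, $\rho u\le\frac2\pi\sqrt{\log n}$.*

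**Theorem 3.2.** *For count-calibrated rules, both parts of Theorem 3.1 hold with $a_\rho(p)$ replaced by $1-p/4$. The threshold in (ii) can be taken to depend only on $\#\{i:|y_i|>u\}$.*

**Note.** Since $(1-p/4)^2=1-p/2+p^2/16$, a near minimax count-calibrated rule is asymptotically minimax for no $p$. In particular, no tuning of ParetoThresh is asymptotically minimax on all these balls.

The last result concerns the counts $N_\theta(\lambda)$ themselves. For $\lambda$ of order $u$, their largest possible value has order $Mu^{-p}$.

**Theorem 3.3.** *Fix $p\in(0,2)$, $C>0$ and $0<a<a'<1$. Call a function $\tilde N$ of $(y_k\mathbf 1_{|y_k|>u})_k$ accurate if, for every $\epsilon>0$,*
$$\inf_{\theta\in\Theta_n(p,C)}\mathbb P_\theta\Big(N_\theta(a'u)-\epsilon Mu^{-p}\le\tilde N\le N_\theta(au)+\epsilon Mu^{-p}\Big)\longrightarrow1.$$
*An accurate statistic exists if $a'>1-\sqrt p/\pi$. None exists if $a'<1-\sqrt p/\pi$.*

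## 4 Thresholding rules

### 4.1 Counting below the cut

We need a function of the observations above the cut whose expectation counts coefficients lying below it. For $b>0$ and $x>0$, let
$$W_b(x)=\frac1{2\pi}\int_{-b}^b(b^2-\zeta^2)e^{i\zeta x}\,d\zeta=\frac2\pi\,\frac{\sin bx-bx\cos bx}{x^3},$$
and let $W_b(x)=0$ for $x\le0$. This function is integrable. For $0<\eta<1$, define a finite real measure on $[0,\infty)$ and its distribution function by
$$\mu=e^{(1-\eta)b^2/2}\sum_{k\ge0}\frac{(\eta-1)^k}{k!}\,W_b^{*k},\qquad T_{b,\eta}(y)=\mu\big((-\infty,y)\big),$$
where $W_b^{*0}=\delta_0$. Note that $T_{b,\eta}(y)=0$ for $y\le0$.

**Lemma 4.1.** *Fix $\eta\in(0,1)$. Set $c=2(1-\eta)/\pi$ and $H(x)=\mathbb E\,T_{b,\eta}(x+z)$. There is a constant $A=A(\eta)$ such that, for all large $b$:*

*(a) $|T_{b,\eta}|\le e^{b^2/2}$;*

*(b) $0\le H(x)\le A\exp\big(-\frac12(x+cb)_-^2\big)$ for all $x$;*

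*(c) $H(x)\ge A^{-1}\exp\big(-b^2I(\frac{d+1}b)-\frac{\eta b^2}2\big)$ whenever $x\ge-d$.*

*Moreover, $\sup_x\big|H(x)-\Phi\big((x+cb)/\sqrt\eta\big)\big|\to0$ as $b\to\infty$.*

So $T_{b,\eta}$ vanishes to the left of 0, while its Gaussian average is close to a step located at $-cb$.

### 4.2 Choice of the threshold

Fix a small $\eta>0$ and let $\mathcal G=\{\eta,2\eta,\dots\}\cap(0,1)$. For $g\in\mathcal G$, set
$$b_g=\sqrt{g\log n},\qquad a_g=\sqrt{1-g},\qquad v_g=\max\big(\rho u,\ a_gu+\tfrac2\pi b_g\big),$$
$$\hat N_g=\#\{i:|y_i|>v_g\},\qquad S_g=\sum_iT_{b_g,\eta}(|y_i|-v_g).$$
We *accept* $g$ if $\max(\hat N_g,S_g)\ge n^{g+\eta}$. Let $\hat g$ be the largest accepted value, or 0 if there is none. The rule is
$$\hat\theta_i=y_i\mathbf 1_{|y_i|>\hat\lambda},\qquad\hat\lambda=u\sqrt{1-\hat g+\eta}. \tag{4.1}$$
It is calibrated at level $\rho$ because $v_g\ge\rho u$. The count-calibrated version is obtained by taking $v_g=u$ and $S_g=0$. In both cases we eventually let $\eta$ tend to 0 slowly with $n$.

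### 4.3 Examples and discussion

Table 1 compares the effective thresholds.

| Information used for calibration | $p=0.5$ | $p=1$ | $p=1.5$ | $p=1.8$ | $p\to2$ |
|---|---|---|---|---|---|
| Positions of the exceedances of $u$ | 0.875 | 0.750 | 0.625 | 0.550 | 0.500 |
| Values of the exceedances of $u$ | 0.866 | 0.707 | 0.533 | 0.434 | 0.371 |
| All the data | 0.866 | 0.707 | 0.500 | 0.316 | 0 |

Table 1: Values of $1-p/4$, $a_1(p)$ and $\sqrt{1-p/2}$.

The first row has a simple heuristic explanation. A signal with $n^\gamma$ coefficients of height $au$ produces as many exceedances as one with $n^{\gamma-(1-a)^2}$ large coefficients. The second signal requires the threshold $u\sqrt{1-\gamma+(1-a)^2}$. This threshold erases the first signal as long as $a<1-\gamma/2$. The values of the exceedances can distinguish the two signals, so the second row needs a more elaborate pair of priors.

Our results are first-order asymptotics, and we make no claim for (4.1) at practical sample sizes. We do not treat $r\ne2$, other losses, or the boundary case of Theorem 3.3.

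## 5 Appendix: Proofs

The letter $A$ denotes positive constants that may change from line to line. We write $\tilde T(s)=\int e^{-sx}T(x)\,dx$ for the Laplace transform.

### 5.1 The outer function and proof of Lemma 4.1

For $\Re s\ge0$, let $P_b(s)=b^2/2-\tilde W_b(s)$. For $\Re s>0$,
$$P_b(s)=\frac{b^2}2-\frac1{2\pi}\int_{-b}^b\frac{b^2-\zeta^2}{s-i\zeta}\,d\zeta.$$
Computing this integral for real $s$ and continuing analytically, we find
$$K_b(s):=\frac{s^2}2+P_b(s)=b^2K(s/b),\qquad P_b(0)=0.$$
The same formula shows that $\Re P_b$ is the Poisson integral of $m(\xi)=\frac12\min(\xi^2,b^2)$. In particular,
$$0\le\Re P_b\le b^2/2,\qquad\Re P_b(i\xi)=m(\xi). \tag{5.1}$$

The function $m(\zeta)-\zeta^2/2$ is concave, so $m(\zeta+\xi)+m(\zeta-\xi)-2m(\zeta)\le\xi^2$. Averaging against the Poisson kernel, and using that $m$ is even, gives $\Re P_b(t+i\xi)\le P_b(t)+\xi^2/2$. Together with (5.1), this yields
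$$\Re K_b(t+i\xi)\le K_b(t)-\tfrac12(\xi^2-b^2)_+,\qquad t\ge0. \tag{5.2}$$
Finally, the formula for $K'''$ gives
$$|K_b'''(t+i\xi)|\le3/b,\qquad t\ge0,\ |\xi|\le b/2. \tag{5.3}$$

**Proof of (a).** The Laplace transform of $\mu$ is $Q=e^{(1-\eta)P_b}$. So $\mu$ has mass 1, and its only atom is at 0. For $y>0$, the inversion formula reads
$$T_{b,\eta}(y)=\frac12+\frac1{2\pi}\,\mathrm{p.v.}\!\int e^{i\xi y}\,Q(i\xi)\,\frac{d\xi}{i\xi}.$$
Let $\Lambda=e^{(1-\eta)b^2/2}$. By (5.1) and the expansion of $K$ at 0,
$$|Q(i\xi)-1|\le A\Lambda b|\xi|\ \text{ for }|\xi|\le1,\qquad|Q(i\xi)-\Lambda|\le\Lambda|\tilde W_b(i\xi)|\ \text{ for all }\xi.$$
Replace $Q$ by 1 on $[-1,1]$ and by $\Lambda$ outside. The resulting sine integrals are $O(\Lambda)$, uniformly in $y$. Since $\|W_b\|_2=Ab^{5/2}$, the Cauchy–Schwarz inequality and Plancherel's theorem bound the error by $A\Lambda b^{5/2}$. This proves (a) for large $b$.

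**Proof of the other assertions.** The function $H$ is the distribution function of $h=\mu*\phi$. We have $\tilde h=e^L$, where
$$L(s)=\frac{\eta s^2}2+(1-\eta)K_b(s)=K_b(s)-\eta P_b(s).$$
Thus $L(0)=0$, $L'(0)=cb$, $L''(0)=\eta$, and $\eta\le L''\le1$ on $[0,\infty)$. For $t\ge0$, let
$$\psi_t(\xi)=\exp\big(L(t+i\xi)-L(t)-i\xi L'(t)\big).$$
By (5.2) and (5.3), uniformly in $t$,
$$|\psi_t(\xi)|\le e^{-\eta\xi^2/2},\qquad\psi_t(\xi)=e^{-L''(t)\xi^2/2+O(|\xi|^3/b)}\ \text{ for }|\xi|\le b/2. \tag{5.4}$$
Taking $t=0$ in the inversion formula, we obtain the last assertion of the lemma:
$$\sup_x\Big|H(x)-\Phi\Big(\frac{x+cb}{\sqrt\eta}\Big)\Big|\le\frac1{2\pi}\int\big|\psi_0(\xi)-e^{-\eta\xi^2/2}\big|\,\frac{d\xi}{|\xi|}\longrightarrow0.$$
In particular $1/3\le H\le2$ on $[-cb,\infty)$ for large $b$. This proves (b) and (c) on that interval.

Now let $d\ge cb$. Choose $t\ge0$ with $L'(t)=d$, and set $J(d)=td-L(t)=\sup_{s\ge0}\{sd-L(s)\}$. Inversion along the line $\Re s=t$ and (5.4) give
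$$h(-d)=\frac{e^{-J(d)}}{2\pi}\int\psi_t(\xi)\,d\xi=e^{-J(d)}\Big(\big(2\pi L''(t)\big)^{-1/2}+o(1)\Big),$$
uniformly in $d$. Hence $A^{-1}e^{-J(d)}\le h(-d)\le Ae^{-J(d)}$. The function $J$ is nondecreasing. Since $L''\le1$ and $L\ge K_b-\eta b^2/2$ on $[0,\infty)$,
$$\tfrac12(d-cb)^2\le J(d)\le b^2I(d/b)+\eta b^2/2.$$
For $x\le-cb$, integrating $h$ over $(-\infty,x]$ gives (b), and integrating it over $[x-1,x]$ gives (c). $\square$

### 5.2 Proof of the upper bounds in Theorems 3.1 and 3.2

We analyze (4.1) for a fixed small $\eta$. All estimates are uniform in $\theta\in\Theta_n(p,C)$, and in $(p,C)$ over compact sets. We begin with calibration at level $\rho$.

**Step 1: concentration.** The terms of $S_g$ are independent and bounded by $n^{g/2}$, and $\operatorname{Var}S_g\le n^g\,\mathbb E\hat N_g$. We apply Bernstein's inequality in two cases.

- If $\mathbb E\hat N_g>2n^{g+\eta}$, then $\hat N_g\ge n^{g+\eta}$ except with probability $Ae^{-n^\eta/A}$.
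- Otherwise, except with such a probability, both $\hat N_g$ and $S_g$ are within less than $n^{g+\eta}/2$ of their means.

So there is an event $\Omega$, with $\mathbb P(\Omega^c)\le Ae^{-n^\eta/A}$, on which the following holds for every $g\in\mathcal G$. If $\max(\mathbb E\hat N_g,\mathbb ES_g)>2n^{g+\eta}$, then $g$ is accepted. If this maximum is at most $n^{g+\eta}/2$, then $g$ is rejected.

**Step 2: the threshold is not too low.** With $H$ as in Lemma 4.1 for $b=b_g$,
$$\mathbb ES_g=\sum_i\big[H(\theta_i-v_g)+H(-\theta_i-v_g)\big].$$
We have $v_g-cb_g\ge a_gu$. By (b), a coordinate with $|\theta_i|\le1$ contributes at most $Ae^{-(a_gu-1)^2/2}=n^{g-1+o(1)}$ to this sum. The same bound holds for its contribution to $\mathbb E\hat N_g$. There are at most $M$ other coordinates, and each contributes at most $A$. Hence on $\Omega$ every $g\ge\gamma$ is rejected, and
$$\hat\lambda\ge\underline\lambda:=u\sqrt{1-\gamma+\eta}.$$

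**Step 3: the threshold is not too high.** Let $g$ be the largest point of $\mathcal G$ with $\Gamma_\rho(g)\le\gamma-3\eta$. Since $\Gamma_\rho$ has slope at least $1/2$, we have $g\ge g_\rho(p)-7\eta$. Set $\bar\lambda=u\sqrt{1-g+\eta}$.

Suppose that $N_\theta(a_gu)\ge n^{\gamma-\eta}$. Apply (c) with $d=v_g-a_gu$. By (3.1) and the continuity of $I$,
$$b_g^2\,I\big((d+1)/b_g\big)=\big(\Gamma_\rho(g)-g+o(1)\big)\log n.$$
Since $H\ge0$, it follows that
$$\mathbb ES_g\ge n^{\gamma-\eta-\Gamma_\rho(g)+g-\eta/2-o(1)}\ge n^{g+3\eta/2-o(1)}.$$
So $g$ is accepted on $\Omega$. We conclude that either $N_\theta(a_gu)<n^{\gamma-\eta}$, or $\hat\lambda\le\bar\lambda$ on $\Omega$.

**Step 4: the risk.** We always have $|\hat\theta_i-\theta_i|\le2u+|z_i|$, so the contribution of $\Omega^c$ is $o(1)$. On $\Omega$,
$$\|\hat\theta-\theta\|^2\le\sum_iz_i^2\mathbf 1_{|y_i|>\underline\lambda}+\sum_i\theta_i^2\mathbf 1_{|y_i|\le\hat\lambda}.$$
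The first sum has expectation at most $M+n\,\mathbb E\big[z^2\mathbf 1_{|z|>\underline\lambda-1}\big]=O(M)$.

In the second sum, the $i$-th term is at most $\min\big(\theta_i^2,(\bar\lambda+|z_i|)^2\big)$ as soon as $\hat\lambda\le\bar\lambda$ or $|\theta_i|\le a_gu$. By Step 3, this covers all indices outside a fixed set of size less than $n^{\gamma-\eta}$. That set contributes $O(n^{\gamma-\eta}u^2)=o(M)$ in expectation. Moreover, for $t>0$,
$$\sum_i\min(\theta_i^2,t^2)=\int_0^t2\lambda N_\theta(\lambda)\,d\lambda\le\frac2{2-p}Mt^{2-p}.$$
Since $M=o(\mathcal R_n)$ and $\mathbb E(\bar\lambda+|z|)^{2-p}\sim\bar\lambda^{2-p}$, we obtain
$$R_n(\hat\theta;p,C)\le\big(1-g_\rho(p)+8\eta\big)^{1-p/2}\,\mathcal R_n\,(1+o(1)).$$

This bound is uniform over compact sets of $(p,C)$. A diagonal argument therefore gives a sequence $\eta_n\to0$, independent of $(p,C)$, for which $\limsup R_n/\mathcal R_n\le a_\rho(p)^{2-p}$ for all $p$ and $C$. The resulting rule is near minimax, so the lower bound proved below turns this inequality into a limit.

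**Count calibration.** Replace $\Gamma_\rho$ by
$$\Gamma^{\circ}(g)=g+(1-a_g)^2=2-2\sqrt{1-g}.$$
Steps 1, 2 and 4 are unchanged. In Step 3, use
$$\mathbb E\hat N_g\ge n^{\gamma-\eta}\,\mathbb P\big(z>(1-a_g)u\big)=n^{\gamma-\eta-\Gamma^\circ(g)+g-o(1)}.$$
The equation $\Gamma^\circ(g)=p/2$ means $\sqrt{1-g}=1-p/4$, as required. $\square$

### 5.3 Hiding a prior below the cut

The first lemma shows that the decay in Lemma 4.1 (c) is essentially the slowest possible.

**Lemma 5.1.** *Let $b\ge1$, let $T\in L_2(\mathbb R)$ have compact support in $[0,\infty)$, and let $H=T*\phi$. For all real $d$,*
$$|H(-d)|\le A\sqrt b\;e^{-b^2I(d/b)}\big(\|H\|_2^2+e^{-b^2}\|T\|_2^2\big)^{1/2}.$$

**Proof.** By (5.1), $U=\tilde Te^{-P_b}$ belongs to the Hardy space $H^2$ of the right half-plane, and
$$|U(i\xi)|^2=|\tilde T(i\xi)|^2\max\big(e^{-\xi^2},e^{-b^2}\big).$$
Hence, for every $t\ge0$,
$$\int|U(t+i\xi)|^2\,d\xi\le2\pi\big(\|H\|_2^2+e^{-b^2}\|T\|_2^2\big).$$
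Since $\tilde H=Ue^{K_b}$, we have
$$H(-d)=\frac1{2\pi}\int e^{-sd+K_b(s)}\,U(s)\,d\xi,\qquad s=t+i\xi.$$
Apply the Cauchy–Schwarz inequality, using (5.2) and $\int e^{-(\xi^2-b^2)_+}d\xi\le2b+\sqrt\pi$. Then minimize over $t\ge0$. $\square$

**Lemma 5.2.** *Fix $\rho\in(0,1]$, $0<a<\rho$ and $0<\beta<\pi\rho/2$. Set $v=\rho u$, $b=\beta u$ and $D=\{|y|>v\}$. Let $\Pi$ be a positive measure of mass $q$ on $[0,au]$. There are real functions $\nu$ on $\mathbb R$ and $\omega$ on $D$ such that, for almost every $y\in D$,*
$$\int\big(\phi(y-x)-\phi(y)\big)\,\Pi(dx)=\int\big(\phi(y-x)-\phi(y)\big)\,\nu(x)\,dx+\omega(y), \tag{5.5}$$
*and*
$$\int\nu^2e^{2|x|}dx+e^{b^2}\!\int_D\omega^2e^{2|y|}dy\le\Delta^2,\qquad\Delta=q\exp\Big(-b^2I\Big(\frac{\rho-a}\beta\Big)+o(u^2)\Big). \tag{5.6}$$

**Proof.** For a real function $T\in L_2(D)$ with bounded support, set $H=T*\phi$ and
$$\|T\|_*^2=\int\big(H(x)-H(0)\big)^2e^{-2|x|}dx+e^{-b^2}\!\int_DT^2e^{-2|y|}dy.$$
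Let $T_+$ and $T_-$ be the restrictions of $T$ to the positive and negative half-lines. Put $H_\pm=T_\pm*\phi$ and
$$B_\pm^2=\int H_\pm^2e^{\mp2x}dx+e^{-b^2}\!\int T_\pm^2e^{\mp2y}dy<\infty.$$

The function $y\mapsto e^{-(y+v)}T_+(y+v)$ is supported in $[0,\infty)$. Its convolution with $\phi$, evaluated at $x-v+1$, equals $e^{-x-1/2}H_+(x)$. Lemma 5.1 and symmetry therefore give
$$e^{\mp x}|H_\pm(x)|\le A\sqrt b\,B_\pm\exp\Big(-b^2I\Big(\frac{v-1\mp x}b\Big)\Big),\qquad x\in\mathbb R. \tag{5.7}$$
Now $v-2b/\pi$ is a positive multiple of $u$. By (3.1) and (5.7), uniformly in $T$,
$$|H_\pm(0)|+\Big(\int_{\pm x<0}H_\pm^2e^{\mp2x}dx\Big)^{1/2}=o(B_\pm).$$
On the half-line $\pm x>0$, write $H_\pm=(H-H(0))+H(0)-H_\mp$. The triangle inequality gives
$$B_\pm\le2\|T\|_*+o(B_++B_-),$$
so $B_++B_-\le5\|T\|_*$ for large $n$.

We return to (5.7) for $0\le x\le au$. By the monotonicity and continuity of $I$,
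$$\Big|\int\big(H-H(0)\big)\,d\Pi\Big|\le\Delta\|T\|_*,$$
with $\Delta$ of the form (5.6). The map $T\mapsto\big(H-H(0),\,e^{-b^2/2}T\big)$ is an isometry for $\|\cdot\|_*$ into $L_2(\mathbb R,e^{-2|x|}dx)\oplus L_2(D,e^{-2|y|}dy)$. The Hahn–Banach and Riesz theorems provide $\nu$ and $\omega$ satisfying (5.6) and
$$\int\big(H-H(0)\big)\,d\Pi=\int\big(H-H(0)\big)\,\nu\,dx+\int_DT\omega\,dy$$
for all such $T$. As $\nu$ is integrable, Fubini's theorem gives (5.5). $\square$

### 5.4 Proof of the lower bounds in Theorems 3.1 and 3.2

Fix $p$, $C$ and $0<\eta<a<1$. Let $\Pi$ be the truncated Pareto measure on $(\eta u,au]$ defined by
$$n\,\Pi\big((\lambda,\infty)\big)=(1-\eta)M\lambda^{-p},\qquad\eta u\le\lambda<au.$$
It has an atom at $au$. Its mass is $q=n^{\gamma-1+o(1)}$, and
$$n\int x^2\,\Pi(dx)\ge(1-\eta)\big(a^{2-p}-\eta^{2-p}\big)\mathcal R_n. \tag{5.8}$$

For $g>0$, call a positive measure $\Xi$ *$g$-small* if its mass is at most $n^{g-1+o(1)}$ and $\Xi(|x|>u^3)\le n^{-3}$. Suppose that $\theta_1,\dots,\theta_n$ are drawn independently from a mixture with such a component. Bernstein's inequality and a union bound give the following fact.

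$(*)$ For any fixed $g''>g$, except with probability $O(n^{-2})$, at most $n^{g''}$ coordinates are drawn from $\Xi$, and all of them are bounded by $u^3$.

We say that probability measures $(G,G')$ form a *$g$-pair* if the following three conditions hold.

- **(P1)** $G\ge\Pi$, and $G^{\otimes n}\big(\Theta_n(p,C)^c\big)=O(n^{-2})$.
- **(P2)** The restriction of $G'$ to $\mathbb R\setminus\{0\}$ is $g$-small.
- **(P3)** The laws of the vector $Y$ of Definition 2.1 under the priors $G^{\otimes n}$ and $G'^{\otimes n}$ are at total variation distance $o(1)$.

Condition (P1) holds whenever $G$ is the sum of $\Pi$, an atom at 0, and a measure $\Xi$ that is $g$-small for some $g<\gamma$. Indeed, by $(*)$, the coordinates drawn from $\Xi$ contribute at most $\frac\eta2M\lambda^{-p}$ to $N_\theta(\lambda)$, for all $\lambda$. Those drawn from $\Pi$ contribute at most $(1-\frac\eta2)M\lambda^{-p}$. To see this, apply Bernstein's inequality on a fine finite grid of values of $\lambda/u$ in $[\eta,a]$, and use monotonicity.

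**Lemma 5.3.** *If there is a $g$-pair with $g<1-a^2$, then every near minimax rule calibrated on $Y$ satisfies*
$$\liminf R_n(\hat\theta;p,C)/\mathcal R_n\ge(1-\eta)\big(a^{2-p}-\eta^{2-p}\big).$$

**Proof.** Choose $g<g'<1-a^2$. By (P2) and $(*)$, a draw from $G'^{\otimes n}$ lies in $\Theta_n(2g',1)$ except with probability $O(n^{-2})$.

The $i$-th entry of $Y$ is a function of $y_i$. So we may write $\hat\theta_i=F_i(y_i,Y_{-i})$, where $Y_{-i}$ omits that entry. Let
$$\kappa_i'(x)=\mathbb P\big(|F_i(x+z,Y_{-i})|>1\big),$$
where $Y_{-i}$ is generated under $G'$ and $z$ is independent of it. Define $\kappa_i$ in the same way under $G$.

Counting the indices with $\theta_i=0$ and $|\hat\theta_i|>1$, we get
$$G'(\{0\})\sum_i\kappa_i'(0)\le R_n(\hat\theta;2g',1)+O(n^{-1})\le n^{g'+o(1)}.$$
For $0\le x\le au$, the likelihood ratio $\phi(y-x)/\phi(y)$ is at most $n^{a^2+o(1)}$ on $\{y\le x+\sqrt u\}$. Hence, uniformly in such $x$,
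$$\frac1n\sum_i\kappa_i'(x)\le\mathbb P(z>\sqrt u)+n^{a^2+g'-1+o(1)}=o(1).$$
By (P3), the same holds for the $\kappa_i$.

Now consider
$$V=\sum_i(\theta_i-1)^2\,\mathbf 1\{\eta u<\theta_i\le au,\ |\hat\theta_i|\le1\}.$$
For large $n$, we have $V\le\|\hat\theta-\theta\|^2$ and $V\le nu^2$. So (P1) gives
$$R_n(\hat\theta;p,C)\ge\mathbb E_GV-o(1)\ge\int(x-1)^2\sum_i\big(1-\kappa_i(x)\big)\,\Pi(dx)-o(1).$$
We conclude with (5.8). $\square$

It remains to construct the pairs. In each case we then let $\eta\to0$ and let $a$ increase to its limiting value.

**Case 1: calibration at level $\rho$, when (1.2) holds.** Take $G=G'=\Pi+(1-q)\delta_0$. This is a $\gamma$-pair, so Lemma 5.3 applies to every $a<\sqrt{1-\gamma}=a_\rho(p)$.

**Case 2: count calibration.** Let $a<1-p/4$. Then $\gamma-(1-a)^2<1-a^2$, and we choose $g>0$ strictly between these two numbers. Let $\tau(x)=\mathbb P(|x+z|>u)$, which is increasing on $[0,\infty)$. Take
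$$G=\Pi+(1-q)\delta_0,\qquad G'=w\delta_u+(1-w)\delta_0,\qquad w=\frac{\int(\tau-\tau(0))\,d\Pi}{\tau(u)-\tau(0)}.$$
The indicators $\mathbf 1_{|y_k|>u}$ have the same law under both priors. Moreover,
$$0\le w\le3q\,\tau(au)\le n^{\gamma-1-(1-a)^2+o(1)}.$$
So $(G,G')$ is a $g$-pair. This proves the lower bound of Theorem 3.2.

**Case 3: calibration at level $\rho$, when (1.2) fails.** We prove the following claim.

*Claim. If $0<g<\gamma$ and*
$$g+g\,I\Big(\frac{\rho-a}{\sqrt{g/2}}\Big)>\gamma, \tag{5.9}$$
*then there is a $g$-pair for calibration at level $\rho$.*

The claim suffices. Indeed $g_\rho(p)<\gamma$ in the present case. For $g_\rho(p)<g<\gamma$ and $a<\sqrt{1-g}$, the left side of (5.9) is at least $\Gamma_\rho(g)>\gamma$. Lemma 5.3 applies, and we let $g$ decrease to $g_\rho(p)$.

To prove the claim, let $\beta=\sqrt{g/2}$. By (3.1), condition (5.9) implies $\rho-a>2\beta/\pi$, so Lemma 5.2 applies. Here $e^{b^2}=n^g$. With $w=n^{g-1}$, condition (5.9) gives $\Delta=o(w)$.

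Let $\ell(x)=e^{-|x|}/2$, write $\nu=\nu^+-\nu^-$, and set
$$\Xi=(\nu^-+w\ell)\,dx,\qquad\Xi'=(\nu^++w\ell)\,dx.$$
By (5.6) and the Cauchy–Schwarz inequality, $\int_{|x|>t}|\nu|\le\Delta e^{-t}$ for all $t\ge0$. So both measures are $g$-small. Complete $\Pi+\Xi$ and $\Xi'$ to probability measures $G$ and $G'$ by adding atoms at 0. Then (P1) and (P2) hold.

By (5.5), the densities of $y_1$ under $G$ and $G'$ differ by exactly $\omega$ on $D$. Under $G'$, the density is at least $w\,\ell*\phi(y)\ge we^{-|y|}/A$, and $\mathbb P(y_1\notin D)\ge1/2$. The chi-square divergence between the two laws of $y_1\mathbf 1_{y_1\in D}$ is therefore at most
$$\frac Aw\int_D\omega^2e^{|y|}dy+2\Big(\int_D|\omega|\Big)^2\le\frac{A\Delta^2}{w\,n^g}=o(wn^{-g})=o(1/n).$$
The divergence between the $n$-fold products tends to 0, which gives (P3). This proves the claim, and completes the proofs of Theorems 3.1 and 3.2. $\square$

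### 5.5 Proof of Theorem 3.3

**Proof of existence.** Choose $a''$ with $\max(a,1-\sqrt p/\pi)<a''<a'$. For small $\eta$, define $b$ by $cb=(1-a'')u$. Then $b^2=g\log n$, with
$$g=\frac{\pi^2(1-a'')^2}{2(1-\eta)^2}<\gamma.$$
Set $\tilde N=\sum_iT_{b,\eta}(|y_i|-u)$. The expected number of exceedances of $u$ is at most $M+n^{o(1)}$. By Lemma 4.1 (a), the standard deviation of $\tilde N$ is at most $n^{(g+\gamma)/2+o(1)}=o(Mu^{-p})$.

We split the mean of $\tilde N$ into three parts.

- The coordinates with $|\theta_i|\le1$ contribute at most $n^{g/2+o(1)}=o(Mu^{-p})$, by (a).
- Those with $1<|\theta_i|\le au$ contribute at most $AMe^{-(a''-a)^2u^2/2}=o(Mu^{-p})$, by (b).
- The others number $O(Mu^{-p})$. By (b) and the last assertion of Lemma 4.1, each contributes a number in $[0,1+o(1)]$. This number is at least $1-o(1)$ when $|\theta_i|>a'u$.

Chebyshev's inequality shows that $\tilde N$ is accurate.

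**Proof of impossibility.** Choose $a'<a''<1-\sqrt p/\pi$. By (3.1), $I\big((1-a'')/\sqrt{\gamma/2}\big)>0$. So (5.9) holds with $\rho=1$, with $a''$ in place of $a$, and with some $g<\gamma$ close to $\gamma$. Take the $g$-pair given by the claim, with $\eta<\min(a'',1/4)$.

Under both priors, $\theta\in\Theta_n(p,C)$ with probability tending to 1; for $G'$ this follows from $(*)$. Under $G$, the atom of $\Pi$ at $a''u$ gives $N_\theta(a'u)\ge\frac12Mu^{-p}$ with probability tending to 1. Under $G'$, we have $N_\theta(au)=o(Mu^{-p})$ in probability.

If $\tilde N$ were accurate, the event $\{\tilde N>\frac14Mu^{-p}\}$ would have probability tending to 1 under $G$ and to 0 under $G'$. This contradicts (P3). $\square$
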